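# Sharp limits on inference from unplaced fossils in the supercritical fossilized birth-death model

Claude

*Autonomous unpublished manuscript*

## Abstract

The four parameters $\lambda,\mu,\psi,\rho$ of the constant-rate fossilized birth-death model can be identified from a sampled ancestor tree. Many analyses, however, know only the age of each fossil and some clades that contain it. We determine how much information then remains. We assume that $\lambda>\mu>0$ and $0<\rho<1$, and that the extant tree, the fossil ages and the time of origin are known exactly.

We study the direction in parameter space that leaves $\lambda-\mu$, $\lambda\rho$ and $\lambda\psi$ unchanged. Let $n$ be the expected number of sampled extant species, and let the time of origin grow. The sampled ancestor tree has Fisher information of order $n$ in this direction. We prove that the extant tree and the fossil ages have information only $(J+o(1))\log n$, with an explicit constant $J$. We construct an estimator whose asymptotic variance attains the resulting bound when all four parameters are unknown.

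We also prove that, for $1\le K\le n$, assigning the fossils to the best $K$ clades that can be chosen from the extant tree gives information of order $K\log(en/K)$.

## Author Summary

A phylogeny of living species cannot separate the speciation rate, the extinction rate and the fraction of species sampled. Fossils can separate them when their positions in the tree are known. Here we ask what happens when those positions are unknown, in a growing clade with constant rates. The parameters can still be recovered, but for large trees halving the error requires raising the number of species to the fourth power. Taxonomic assignments help, and their value is governed mainly by the number of clades used.

## Introduction

Under constant speciation and extinction rates $\lambda$ and $\mu$ and extant sampling probability $\rho$, the distribution of a non-empty extant tree depends only on $\lambda-\mu$ and $\lambda\rho$ [1]. The ambiguity is much larger when rates vary through time [2].

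The fossilized birth-death process adds fossils at rate $\psi$ [3,4]. Gavryushkina et al. [5] observed that the likelihood of its sampled ancestor tree depends on $\lambda-\mu$, $\lambda\rho$, $\lambda\psi$ and $\psi$, so that all four parameters can be inferred. Truman et al. [6] extended identifiability to time-dependent rates. Dieselhorst and Stadler [7] obtained identifiability from a different source, the numbers of hidden births on branches.

The results in [5,6] use the positions of the fossils in the tree. These are often unavailable: in the bear data analysed in [4,5], a fossil has only an age and a clade. Gavryushkina et al. end their paper by suggesting that effective inference may depend on placing fossils with morphological data.

Later work has produced exact likelihoods [8,9] and a fast approximate filter [10] for trees accompanied by unplaced samples. Clade constraints have also been compared with morphological data [11]. Legried and Terhorst [12] proved lower bounds for testing birth-death models on extant trees. To our knowledge, the best possible accuracy of inference from unplaced fossils has not been determined.

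Here we determine it, including the leading constant, and we find the order of the gain from clade assignments. The logarithmic rate has a classical analogue. The offspring variance of a supercritical branching process is learned from generation sizes at a speed set by the number of generations [13], and most other features of the offspring distribution cannot be learned at all [14]. In our setting the population is hidden and exponentially many event times are observed exactly. The main task is to show that their fine structure adds nothing at leading order.

## Methods

### The model and the data

Time runs forward from the origin, $0$, to the present, $T$. The process starts with one lineage. Each lineage splits at rate $\lambda$, dies at rate $\mu$ and leaves fossils at rate $\psi$. Each lineage alive at $T$ is sampled with probability $\rho$, and we condition on at least one such sample. Throughout, $T$ is known and
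$$\lambda>\mu>0,\qquad \psi>0,\qquad 0<\rho<1 .$$

The *extant tree* consists of the ancestral lineages of the sampled extant species. Other lineages are *hidden*. The *attachment point* of a fossil is the last point of its ancestry that lies on the extant tree. We compare three types of data.

1. *Unplaced fossils.* We observe the extant tree and the fossil times.
2. *Fossils assigned to $K$ clades.* At most $K$ points of the extant tree are marked, and the descendants of each mark form a clade. We also observe which clades contain each fossil's attachment point. The clades may be nested. The marks may be chosen by any rule that looks only at the extant tree, possibly with independent randomisation.
3. *Placed fossils.* We observe the sampled ancestor tree, that is, the genealogy of all samples.

### Re-parameterisation

We use the combinations found in [5]:
$$a=\lambda-\mu,\qquad b=\lambda\rho,\qquad c=\lambda\psi,\qquad \theta=\log\psi .$$
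By *information* we mean Fisher information for $\theta$ with $a,b,c$ fixed. A dot denotes a derivative in this direction. A change in $\theta$ changes $\log\rho$ and $-\log\lambda$ by the same amount.

The expected number of sampled extant species is
$$n=1+\frac ba(e^{aT}-1),$$
and the expected number of fossils is of the same order. Limits are taken as $T\to\infty$ with the parameters fixed.

### Extant and hidden lineages

A lineage alive at time $t$ has a sampled extant descendant with probability $\beta(t)/\lambda$, where [3,15]
$$\frac1{\beta(t)}=\frac1a+\Bigl(\frac1b-\frac1a\Bigr)e^{-a(T-t)} .$$
Put
$$\alpha=\lambda-\beta,\qquad \delta=\frac{\lambda\mu}{\alpha},\qquad g=\frac{\psi\alpha}{\beta}=\frac c\beta-\psi .$$
Conditioning each lineage on its fate gives the standard two-type description. A lineage of the extant tree splits at rate $\beta$ and produces hidden lineages at rate $2\alpha$. A hidden lineage splits at rate $\alpha$ and dies at rate $\delta$.

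Let $L_t$ and $H_t$ count the two types, and let $N=L+H$. Let $B$, $D$ and $F$ count hidden births, hidden deaths and fossils. The intensities of $L,B,D,F$ are respectively
$$\beta L,\qquad \alpha(H+2L),\qquad \delta H,\qquad \psi N . \tag{1}$$
We write $M^L,M^B,M^D,M^F$ for the compensated processes, so that, for example, $dM^L=dL-\beta L\,dt$.

The process $\Lambda=cL/\beta$ is the first-order prediction of the fossil intensity from the extant tree. Neither $\Lambda$ nor the distribution of the extant tree depends on $\theta$.

### A linear filter and an estimator

Define
$$q=\frac{\psi\mu(3\lambda-\mu)}{\lambda},\qquad \omega=\sqrt{9a^2+4q},\qquad \gamma=\frac{\omega-3a}{2},$$
$$J=\frac{a\psi}{\lambda\omega}+\frac{a\psi^2}{\omega^3}\Bigl(1+\frac{2a}{\lambda}\Bigr)^2 . \tag{2}$$
We predict the excess intensity $X=\psi N-\Lambda$ by a filter of Kalman–Bucy type [16]:
$$d\hat X=-a\hat X\,dt-g\,dM^L+\gamma\,dY,\qquad dY=dF-(\Lambda+\hat X)\,dt,\qquad \hat X_0=-g(0).$$
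Let $R=\partial_\theta\hat X$, with the data held fixed, and put
$$\hat S=\int_0^T\frac R\Lambda\,dY .$$
Integrands of stochastic integrals are always taken at their left limits. The estimator has three steps.

1. Find $\hat a,\hat b$ by solving $L_T/L_{T-s}=1+b(e^{as}-1)/a$ for $s=1,2$. Put $\hat c=F_T/\int_0^T(L/\hat\beta)\,dt$. Use these values in the next two steps.
2. Solve $d\Gamma=-\beta\Gamma\,dt+dM^L$ with $\Gamma_0=L_0$. Estimate the turnover $\mu/\lambda$ by
$$\tilde\nu=-\frac3T\int_0^T\frac{\Gamma}{\Lambda}\,(dF-\Lambda\,dt),$$
and put $\tilde\theta=\log\bigl(\hat c(1-\tilde\nu)/\hat a\bigr)$.
3. Put $\hat\theta=\tilde\theta+\hat S/(aJT)$, evaluating the last term at $(\hat a,\hat b,\hat c,\tilde\theta)$.

These steps are well defined with probability tending to one. Otherwise the estimate is arbitrary.

## Results

The proofs are in the Supporting Information. All constants can be chosen uniformly on compact sets of parameters.

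### Unplaced fossils

**Theorem 1.** *For unplaced fossils, the exact score for $\theta$ differs from $\hat S$ by a random variable whose second moment is bounded in $T$. The information is*
$$\mathcal I(T)=J\log n+O\bigl(\sqrt{\log n}\bigr).$$

**Theorem 2.** *(i) Every estimator $\check\theta$ based on unplaced fossils, even one that uses the true $a,b,c$, satisfies*
$$\lim_{r\downarrow0}\ \liminf_{T\to\infty}\ \sup_{|\theta'-\theta|\le r}\ (\log n)\,\mathbb E_{\theta'}(\check\theta-\theta')^2\ \ge\ \frac1J .$$

*(ii) With all four parameters unknown, $\hat a,\hat b,\hat c$ have errors $O_P(n^{-1/2})$, and $\sqrt{J\log n}\,(\hat\theta-\theta)$ converges in distribution to a standard normal variable.*

The same lower bound and normal limit therefore hold for $\log\lambda$ and $\log\rho$.

The main fossil simulation in [5] uses $\lambda=1.5$, $\mu=0.5$ and $\psi=0.4$, for which $J\approx0.103$. The leading-order standard error $(J\log n)^{-1/2}$ of $\log\lambda$ is then $0.84$ for a million species. It reaches $0.1$ only at about $10^{420}$ species. These figures evaluate the leading term and are not finite-sample bounds.

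### Fossils assigned to clades

**Theorem 3.** *Let $\mathcal I_K(T)$ be the supremum of the information over all rules for choosing $K$ clades. There are constants $C$ and $T_0$ such that, for all $T\ge T_0$ and all integers $1\le K\le n$,*
$$C^{-1}K\log\frac{en}{K}\ \le\ \mathcal I_K(T)\ \le\ C\,K\log\frac{en}{K}.$$
*The lower bound is attained by disjoint clades of equal age. The information in the sampled ancestor tree lies between $n/C$ and $Cn$.*

Retaining a fixed fraction of the information in the sampled ancestor tree thus requires a number of clades proportional to the number of species.

## Discussion

These results make precise the suggestion in [5] that fossil placement matters. Of the four combinations in the likelihood, $\lambda-\mu$, $\lambda\rho$ and $\lambda\psi$ can be estimated at rate $n^{-1/2}$ without placing any fossil. The fourth can be estimated only at rate $(\log n)^{-1/2}$. If one of $\lambda,\mu,\psi,\rho$ is known, Theorem 2(ii) gives the other three at rate $n^{-1/2}$. This is a reason to fix $\rho$ when it is known, even though the model is identifiable without doing so.

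We gave the analyst the true extant tree, exact ages and error-free clade assignments. Data produced from these by a mechanism that does not involve $\theta$ cannot contain more information. Our upper bounds on information therefore also cover extant sequences under a molecular clock, noisy ages and partial assignments.

The bounds do not cover fossil morphology, the grouping of fossils into species ranges, or substitutions tied to hidden births as in [7]. Each of these reveals more about the hidden lineages. We have not treated $\lambda\le\mu$ or time-dependent rates.

# Supporting Information

Integrals are over $[0,T]$ unless indicated. Constants $C$ do not depend on $T$ and may change from line to line. Put $\beta_*=\min(a,b)$ and $M^H=M^B-M^D$.

## 1. Scores and moments

The function $\beta$ lies between $a$ and $b$, which are both smaller than $\lambda$. Hence $\alpha,\beta,\delta,g$ are bounded above and away from zero. Differentiation gives
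$$\beta'=\beta(\beta-a),\qquad g'/g=\lambda-\delta=\beta-(\delta-\alpha).$$
Since $X=\psi H-gL$, it follows from (1) that
$$d\Lambda=a\Lambda\,dt+\frac c\beta\,dM^L,\qquad dX=-(\delta-\alpha)X\,dt-g\,dM^L+\psi\,dM^H. \tag{3}$$
Also $q=2c-a\psi-a^2\psi^2/c$, and
$$q=\gamma(3a+\gamma),\qquad \omega\dot\gamma=\dot q=-a\psi\Bigl(1+\frac{2a}\lambda\Bigr),\qquad \omega aJ=\frac{a^2\psi}{\lambda}+\dot\gamma^2. \tag{4}$$

Differentiating the log-intensities in (1) gives the score of the complete history:
$$S^\circ=M^F_T-\int\frac\lambda\alpha\,dM^B-\int\chi\,dM^D,\qquad \chi=1-\frac{\delta-\lambda}{\mu}. \tag{5}$$
The complete likelihood is positive and smooth in $\theta$, with finite continuous information, so the model is differentiable in quadratic mean. This property passes to every statistic, and the score of a statistic is the conditional expectation of $S^\circ$ given it [17]. Given $L$, the topology of the extant tree is independent of $B,D,F$. The score for unplaced fossils is therefore $\mathbb E[S^\circ\mid L,F]$.

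For an adapted process $A$, write $A=O_*(L^s)$ if $\|A_t/L_t^s\|_p\le C_p$ for all $t\le T$ and all finite $p$. Write $A=o_*(L^s)$ if
$$\|A_t/L_t^s\|_p\le C_p\bigl(e^{-t/C_p}+e^{-(T-t)/C_p}\bigr).$$
By Hölder's inequality, these symbols multiply in the usual way. If $A=o_*(1)$, then $\int\|A_t\|_p\,dt$ is bounded.

**Lemma 1.** *(i) The processes $\beta-a$, $\alpha-\mu$, $\delta-\lambda$ and $L^{-1/2}$ are $o_*(1)$, and $H=O_*(L)$.*

*(ii) Let $dZ=(-kZ+A)\,dt+dM$, where $k(t)\ge k_0>0$, $Z_0$ is bounded, and $M$ is a sum of integrals of bounded functions against $M^L,M^B,M^D,M^F$. If $A=O_*(L^s)$ with $s\ge1/2$, then $Z=O_*(L^s)$.*

*Proof.* The claims about the rates follow from their definitions. The variable $L_t$ is geometric with mean $m=e^{at}\beta(t)/\beta(0)$. Thus $\mathbb P(L_t\le\sqrt m)\le m^{-1/2}$, which gives the claim about $L^{-1/2}$.

For $Z$ as in (ii) and even $p$, Itô's formula and Young's inequality bound the drift of $Z^p$ by
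$$-k_0Z^p+C_p(|A|^p+N^{p/2}).$$
Because $L$ is nondecreasing,
$$d(Z^pL^{-r})\le L^{-r}\,d(Z^p)\qquad(r\ge0). \tag{6}$$
First take $Z=H/g$, for which $k=\beta$ and $A=2\alpha L/g$. Here $N^{p/2}\le C(Z^{p/2}+L^{p/2})$, and Young's inequality absorbs $Z^{p/2}$ into the negative term. Gronwall's inequality with $r=p$ gives $H=O_*(L)$. The same argument with $r=ps$ then proves (ii). ∎

Let $\varepsilon=X-\hat X$, so that $dY=dM^F+\varepsilon\,dt$. Put
$$M^\varepsilon=\psi M^H-\gamma M^F,\qquad M^R=\psi M^L+\dot\gamma M^F .$$
Then $\varepsilon_0=0$, $R_0=\psi$, and
$$\begin{aligned}
d\varepsilon&=-(a+\gamma)\varepsilon\,dt+(a-\delta+\alpha)X\,dt+dM^\varepsilon,\\
dR&=-(a+\gamma)R\,dt+\dot\gamma\varepsilon\,dt+dM^R .
\end{aligned} \tag{7}$$
Lemma 1 shows in turn that $X/g$, $\Gamma$, $\varepsilon$ and $R$ are $O_*(L^{1/2})$. Hence, up to errors $o_*(L)$,
$$\psi N=\Lambda,\qquad \psi L=\frac a\lambda\Lambda,\qquad \psi H=\frac\mu\lambda\Lambda,\qquad \psi^2\bigl(\alpha(H+2L)+\delta H\bigr)=q\Lambda. \tag{8}$$

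**Lemma 2.** *Define*
$$M^1=M^F+\frac{M^\varepsilon}\omega,\qquad M^2=\frac{M^R}{\omega}+\frac{2\dot\gamma M^\varepsilon}{\omega^2},\qquad \tilde S=\int\frac{R\,dM^1+\varepsilon\,dM^2}{\Lambda}.$$
*Then $\|\hat S-\tilde S\|_2\le C$ and $\mathbb E\tilde S^2=aJT+O(\sqrt T)$. Moreover, $\tilde S/\sqrt{aJT}$ is asymptotically standard normal.*

*Proof.* By (4) and (8), the time derivatives of $\langle M^\varepsilon\rangle$, $\langle M^R,M^\varepsilon\rangle$ and $\langle M^R\rangle$ are, up to $o_*(L)$,
$$\gamma\omega\Lambda,\qquad -\gamma\dot\gamma\Lambda,\qquad \omega aJ\Lambda .$$
The drift of $1/\Lambda$ is $\bigl(-a+\beta/(L+1)\bigr)/\Lambda$, and its jumps are $O(L^{-2})$. Apply Itô's formula to $\varepsilon^2/\Lambda$, $R\varepsilon/\Lambda$ and $R^2/\Lambda$. Writing $\approx$ for equality up to a term with bounded second moment, we obtain
$$\begin{aligned}
\omega\int\Bigl(\frac{\varepsilon^2}{\Lambda}-\gamma\Bigr)dt&\approx2\int\frac{\varepsilon\,dM^\varepsilon}{\Lambda},\\
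\omega\int\frac{R\varepsilon}{\Lambda}\,dt&\approx\dot\gamma\int\Bigl(\frac{\varepsilon^2}{\Lambda}-\gamma\Bigr)dt+\int\frac{R\,dM^\varepsilon+\varepsilon\,dM^R}{\Lambda},\\
\omega\int\Bigl(\frac{R^2}{\Lambda}-aJ\Bigr)dt&\approx2\dot\gamma\int\frac{R\varepsilon}{\Lambda}\,dt+2\int\frac{R\,dM^R}{\Lambda}.
\end{aligned} \tag{9}$$
The omitted terms are boundary values, drifts that are $o_*(1)$, and martingales with integrands $O_*(L^{-1})$.

Since $\hat S=\int R\,(dM^F+\varepsilon\,dt)/\Lambda$, the first two lines give $\hat S\approx\tilde S$. Each martingale in (9) has second moment $O(T)$, so each left side does too.

Up to $o_*(L)$, the derivatives of $\langle M^1\rangle$ and $\langle M^2\rangle$ are $(1-\gamma/\omega)\Lambda$ and $(aJ/\omega)\Lambda$. That of $\langle M^1,M^2\rangle$ is a constant multiple of $\Lambda$. Thus
$$\langle\tilde S\rangle_T=\Bigl(1-\frac\gamma\omega\Bigr)aJT+\frac{aJ}{\omega}\gamma T+O(\sqrt T)=aJT+O(\sqrt T),$$
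with errors measured in $\|\cdot\|_2$. The jumps of $\tilde S$ are $O_*(L^{-1/2})$, so the expected sum of their fourth powers is bounded. This gives the Lindeberg condition, and the martingale central limit theorem [18] applies. ∎

## 2. Testing against the fossil times

This section applies for every $T>0$ in two settings. Either $L$ is the random process above, or $L\ge1$ is a fixed nondecreasing integer step function. In the second setting, $dM^L=dL-\beta L\,dt$ is deterministic.

For a continuous function $h:[0,T]\to[0,1)$, let $G$ be the product of $1-h(t)$ over all fossil times $t$. For random variables that may depend on $h$, write
$$A\cong A'\quad\text{if}\quad \mathbb E[G(A-A')\mid L]=0\ \text{ for every }h.$$
The variables $G$ are closed under multiplication and generate the $\sigma$-field of $F$. By the monotone class theorem, if $A$ and $A'$ do not depend on $h$, then
$$A\cong A'\quad\Longrightarrow\quad\mathbb E[A\mid L,F]=\mathbb E[A'\mid L,F]. \tag{10}$$
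We can therefore study the observed score by finding simpler variables equivalent to $S^\circ$.

Let $1-v(t)$ be the expectation of the same product over the fossils descending from one hidden lineage alive at $t$. Its backward equation is
$$v'=(\delta-\alpha)v-\psi h+v(\alpha v+\psi h),\qquad v(T)=0. \tag{11}$$

**Lemma 3.** *The following relations hold after integration against any predictable process for which the stochastic integral is square integrable:*
$$dM^F\cong-\psi Nh\,dt,\qquad dM^B\cong-\alpha(H+2L)v\,dt,\qquad (1-v)\,dM^D\cong\delta Hv\,dt. \tag{12}$$

*Proof.* Condition on the whole path $L$, which leaves the intensities of $B,D,F$ unchanged. The conditional expectation of $G$ given the history up to $t$ is a bounded martingale of the form
$$G_t=\phi_t\,(1-v_t)^{H_t}\prod_{\text{fossil times }s\le t}(1-h(s)),$$
where $\phi$ is continuous and determined by $L$ and $h$. At jumps of $F$, $B$ and $D$, it is multiplied by $1-h$, $1-v$ and $(1-v)^{-1}$. Hence, conditionally on $L$,
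$$\mathbb E\Bigl[G\int A\,dM^F\Bigr]=\mathbb E\int A\,d\langle G,M^F\rangle=-\mathbb E\int A\,G_t\,h\psi N\,dt=-\mathbb E\Bigl[G\int A\,h\psi N\,dt\Bigr].$$
The other two relations follow in the same way. ∎

Define the martingales
$$dU=-\frac{dM^B}{\alpha(H+2L)},\qquad dV=-\frac{dM^F}{\psi N}.$$
Their brackets grow at rate at most $C/L$. By (11) and (12),
$$v\,dt\cong dU,\qquad h\,dt\cong dV,\qquad dv\cong(\delta-\alpha)\,dU-\psi\,dV+v(\alpha\,dU+\psi\,dV). \tag{13}$$

The next lemma shows that each factor $v$ is worth a factor $L^{-1/2}$. Its use of damping is in the spirit of the control arguments for stochastic integration by parts in [19].

**Lemma 4.** *Let $M$ be a square-integrable martingale that does not depend on $h$. Fix an integer $j\ge0$ and constants $k,r\ge0$. There are adapted processes $Z^0,\dots,Z^j$, not depending on $h$, such that for all $t$,*
$$\int_0^te^{-k(t-s)}v_s^j\,dM_s\cong\sum_{i=0}^jv_t^iZ_t^i,\qquad
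\mathbb E\frac{(Z^i_t)^2}{L_t^{r+i}}\le C\,\mathbb E\int_0^te^{-k(t-s)}\frac{d\langle M\rangle_s}{L_s^{r+j}} .$$
*In particular, $\int v^j\,dM\cong Z$ for a variable $Z$ that does not depend on $h$ and satisfies*
$$\mathbb EZ^2\le C\,\mathbb E\int L^{-j}\,d\langle M\rangle. \tag{14}$$

*Proof.* For $j=0$, take the integral itself and use (6). For $j\ge1$, put $\kappa=k+1+j^2(\lambda+\psi)$ and solve
$$dZ=-\kappa Z\,dt-jZ(\alpha\,dU+\psi\,dV)+dM,\qquad Z_0=0.$$
The bracket of $\int(\alpha\,dU+\psi\,dV)$ grows at rate at most $\lambda+\psi$. The compensator of $Z^2$ therefore has increments at most $-(k+1)Z^2dt+2\,d\langle M\rangle$. By (6), localisation and Fatou's lemma,
$$\mathbb E\frac{Z_t^2}{L_t^{r+j}}\le2\,\mathbb E\int_0^te^{-(k+1)(t-s)}\frac{d\langle M\rangle_s}{L_s^{r+j}}. \tag{15}$$

Expand $d(e^{kt}v^jZ)$ and apply (13). The two terms containing $v^jZ(\alpha\,dU+\psi\,dV)$ cancel, leaving
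$$\int_0^te^{-k(t-s)}v^j\,dM\cong v_t^jZ_t+\int_0^te^{-k(t-s)}v^{j-1}\,d\bar M,$$
where
$$d\bar M=Z\bigl[(\kappa-k-j(\delta-\alpha))\,dU+j\psi\,dV\bigr].$$
Since $d\langle\bar M\rangle\le CZ^2dt/L$, (15) and Fubini's theorem give
$$\mathbb E\int_0^te^{-k(t-s)}\frac{d\langle\bar M\rangle_s}{L_s^{r+j-1}}\le C\,\mathbb E\int_0^te^{-k(t-s)}\frac{d\langle M\rangle_s}{L_s^{r+j}}.$$
Take $Z^j=Z$ and apply induction to $\bar M$. For (14), take $k=r=0$ and $t=T$, where $v$ vanishes. ∎

These equivalences are computed conditionally on $L$. For almost every $L$ they hold at all times, and also for left limits.

**Lemma 5.** *We have*
$$S^\circ\cong-L_0v_0-\int v\,dM^L+\int v\,dM^F+\int\alpha Lv^2\,dt+\int(\delta-\lambda)\,v\Bigl(\frac Xg\,dt+\frac{dM^D}{\mu}\Bigr). \tag{16}$$

*Proof.* By (1) and (11),
$$d(Nv)=v\,(dM^L+dM^B-dM^D)+\bigl[(\lambda+\delta)Lv+\alpha Nv^2-\psi Nh(1-v)\bigr]dt.$$
Its integral is $-L_0v_0$. Lemma 3 gives
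$$v\,dM^B+\alpha Nv^2dt\cong-\alpha Lv^2dt,\qquad -\psi Nh(1-v)\,dt\cong(1-v)\,dM^F.$$
Therefore
$$M^F_T\cong-L_0v_0+\int v\,(dM^F-dM^L+dM^D)+\int\bigl[\alpha Lv^2-(\lambda+\delta)Lv\bigr]dt.$$
The other two terms in (5) are together equivalent to
$$\int\bigl[\lambda(H+2L)-\chi\delta H\bigr]v\,dt-\int\chi v\,dM^D.$$
Add these expressions, using $\lambda-\chi\delta=(\delta-\lambda)\beta/\alpha$ and $X/g=\beta H/\alpha-L$. ∎

## 3. Proof of Theorem 1

Now $L$ is random. Call an expression *negligible* if it is equivalent to a variable that does not depend on $h$ and has second moment bounded in $T$. Write $A\equiv A'$ when $A-A'$ is negligible. By (13) and (14), the following are negligible:

- $\int Av^j\,dM$ for $M\in\{M^L,M^B,M^D,M^F\}$, when $A=o_*(L^{(j-1)/2})$;
- $\int Av^j\,dt$ and $\int Ahv^{j-1}\,dt$ for $j\ge1$, when $A=o_*(L^{j/2})$.

Here $A$ must not depend on $h$. The boundary values $v_0$ and $v_0^2$ are also negligible, by (11) and the identity $v_0^j=-\int d(e^{-t}v^j)$.

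We will show that $\tilde S\equiv S^\circ$. Put
$$\xi=v/\psi,\qquad P=\int v\,dM^L,\qquad Q=\int\Lambda\xi^2\,dt .$$
Equations (8), (11) and (12) give
$$\begin{gathered}
\xi'=a\xi-h+o_*(1)\,\xi+\psi\xi(\alpha\xi+h),\\
dM^F\cong-(\Lambda+o_*(L))\,h\,dt,\qquad \psi\,dM^H\cong-(q\Lambda+o_*(L))\,\xi\,dt-\psi v\,dM^D .
\end{gathered} \tag{17}$$
Expand $d(\Lambda\xi^2)$ using (3) and (17). Every term is negligible except $(3a\Lambda\xi^2-2\Lambda h\xi)\,dt$, and so is the boundary value. Hence
$$\int\Lambda h\xi\,dt\equiv\frac{3a}2Q,\qquad \int\xi\,dM^F\equiv-\frac{3a}2Q. \tag{18}$$
The last integral in (16) is negligible because $\delta-\lambda=o_*(1)$. By (4), (8) and (18),
$$S^\circ\equiv-P+a\psi\Bigl(\frac\mu\lambda-\frac32\Bigr)Q=-P+\frac{\dot q}2Q. \tag{19}$$

**Lemma 6.** *For each of the measures $dm=h\,dt$, $dm=\xi\,dt$ and $dm=dM^L/\Lambda$,*
$$\int\varepsilon\,dm\equiv-\gamma\int\Lambda\xi\,dm .$$

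*Proof.* Let $\eta=\varepsilon+\gamma(\Lambda-\Lambda_0)\xi$, so that $\eta_0=0$. Expand $d\eta+(a+\gamma)\eta\,dt$ using (3), (7) and (17). The terms in $\Lambda h$ cancel. The coefficient of $\Lambda\xi$ is
$$-q+2a\gamma+\gamma(a+\gamma)=0.$$
Each remaining term has one of the forms
$$o_*(L^{1/2})\,dt,\quad o_*(L)\,v\,dt,\quad o_*(L)\,h\,dt,\quad O(L)\,v^2dt,\quad O(L)\,hv\,dt,\quad O(1)\,v\,dM^L,\quad O(1)\,v\,dM^D.$$
By (13), therefore,
$$d\eta+(a+\gamma)\eta\,dt\cong A\,dt+dM^{(0)}+v\,dM^{(1)},$$
where $A=o_*(L^{1/2})$ and the two martingales have bracket rates $o_*(L)$ and $O_*(L)$ respectively.

Integrate against $e^{-(a+\gamma)(t-s)}$ over $[0,t]$. Apply Lemma 4 with $k=a+\gamma$ and $r=1$ to the martingale terms. Bound the term containing $A$ by Minkowski's inequality and the monotonicity of $L$. After absorbing $\gamma\Lambda_0\xi_t$ into the last term below, we get
$$\varepsilon_t\cong-\gamma\Lambda_t\xi_t+Z_t^0+v_tZ_t^1,\qquad \mathbb E\int\Bigl(\frac{(Z^0)^2}{L}+\frac{(Z^1)^2}{L^2}\Bigr)dt\le C,$$
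where $Z^0,Z^1$ are adapted and do not depend on $h$.

Each measure $m$ is determined by $L$ and $h$, so this conditional identity may be integrated against it. In the error $\int(Z^0+vZ^1)\,dm$, we may replace $dm$ by $dV$, $dU/\psi$ or $dM^L/\Lambda$ respectively. Each of these has bracket rate at most $C/L$. The error is negligible by (14). ∎

We now evaluate the two parts of $\tilde S$. By (7) and (17),
$$d(R\xi)=\xi\,(dM^R+\dot\gamma\varepsilon\,dt)-R(h+\gamma\xi)\,dt$$
up to terms with negligible integrals. Lemma 6, (18) and (19) give
$$\int R(h+\gamma\xi)\,dt\equiv P-\dot\gamma\Bigl(\frac{3a}2+\gamma\Bigr)Q=P-\frac{\dot q}{2}Q\equiv-S^\circ .$$
Since $q=\gamma(\omega-\gamma)$, (17) then yields
$$\int\frac{R\,dM^1}{\Lambda}\equiv\int R\Bigl(-h+\frac{\gamma h-q\xi}{\omega}\Bigr)dt=-\Bigl(1-\frac\gamma\omega\Bigr)\int R(h+\gamma\xi)\,dt\equiv\Bigl(1-\frac\gamma\omega\Bigr)S^\circ .$$
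For the other part, use (17), Lemma 6 and (18), in that order:
$$\begin{aligned}
\int\frac{\varepsilon\,dM^2}{\Lambda}&\equiv\frac1\omega\int\varepsilon\Bigl[\frac{\psi\,dM^L}{\Lambda}-\dot\gamma h\,dt+\frac{2\dot\gamma}{\omega}(\gamma h-q\xi)\,dt\Bigr]\\
&\equiv-\frac\gamma\omega\Bigl[P-\frac{3a}2\dot\gamma Q+\frac{2\dot\gamma}\omega\Bigl(\frac{3a\gamma}2-q\Bigr)Q\Bigr]\equiv\frac\gamma\omega S^\circ .
\end{aligned}$$
The last step uses $3a\gamma/2-q=-\gamma\omega/2$ and (19).

Adding the two parts gives $\tilde S\equiv S^\circ$. Lemma 2 then gives $\hat S\equiv S^\circ$. Since $\hat S$ is a function of $L$ and $F$, (10) implies
$$\bigl\|\mathbb E[S^\circ\mid L,F]-\hat S\bigr\|_2\le C .$$
By Lemma 2, $\sqrt{\mathcal I(T)}=\sqrt{aJT}+O(1)$. Finally, $\log n=aT+O(1)$. ∎

## 4. Proof of Theorem 2

**The lower bound.** The van Trees inequality [20], with a squared-cosine prior on $[\theta-r,\theta+r]$, bounds the largest mean squared error on that interval from below by
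$$\Bigl(\sup_{|\theta'-\theta|\le r}\mathcal I_{\theta'}(T)+\frac{\pi^2}{r^2}\Bigr)^{-1}.$$
Theorem 1 and the continuity of $J$ give (i).

**The estimates of $a,b,c$.** Given $L_{T-s}$, the count $L_T$ is a sum of $L_{T-s}$ independent geometric variables with mean $1+u_s$, where $u_s=b(e^{as}-1)/a$. For $s=1,2$, the ratio $n/L_{T-s}$ is tight, so $u_s$ is estimated with error $O_P(n^{-1/2})$. The inverse map
$$e^a=u_2/u_1-1,\qquad b=au_1/(e^a-1)$$
is smooth, so $\hat a$ and $\hat b$ have errors of this order. The same holds for $1/\hat\beta$, uniformly in $t$. It also holds for $\hat c$, because $n/\int L\,dt$ is tight and
$$F_T-\int\Lambda\,dt=M^F_T+\int X\,dt=O_P(\sqrt n).$$

**Substituting these estimates.** Compute $\hat S$ at trial parameters in a small box around the true values. Every parameter derivative of $\hat X$ solves an equation covered by Lemma 1(ii) with $s=1$, and so is $O_*(L)$. Every derivative of $\hat S$ therefore has expected absolute value $O(n)$.

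If the trial values of $a,b,c$ are correct, then $\hat X$ and its $\theta$-derivatives are $O_*(L^{1/2})$ at every trial $\theta$. In that case $dY=dM^F+O_*(L^{1/2})\,dt$, and for each $k\ge0$,
$$\mathbb E|\partial_\theta^k\hat S|=O(T),\qquad \mathbb E|\partial_\theta^k\nabla_{a,b,c}\hat S|=O(\sqrt n).$$
The supremum of a smooth function on a box is bounded by a constant times the sum of the integrals of the absolute values of finitely many derivatives. Hence all these bounds also hold with a supremum over the relevant trial parameters inside the expectation.

Taylor's formula now shows that substituting $(\hat a,\hat b,\hat c)$ changes $\hat S$ by $O_P(1)$, uniformly in the trial $\theta$. The same argument, with $\Gamma$ in place of $R$, applies to $T\tilde\nu$.

**The last two steps.** By (3) and (8), the drift of $\Gamma X/\Lambda$ is
$$-3a\,\frac{\Gamma X}{\Lambda}-\frac{a\mu}{\lambda}+o_*(1).$$
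As in (9), it follows that $\int\Gamma X\,dt/\Lambda=-\mu T/(3\lambda)+O_P(\sqrt T)$. Also $\int\Gamma\,dM^F/\Lambda=O_P(\sqrt T)$. Thus $\tilde\nu$ and $\tilde\theta$ have errors $O_P(T^{-1/2})$.

Next,
$$\partial_\theta\hat S=-\int\frac{R^2}{\Lambda}\,dt+\int\frac{\dot R}{\Lambda}\,dY,\qquad d\dot R=-\bigl[(a+\gamma)\dot R+2\dot\gamma R\bigr]dt+\psi\,dM^L+\ddot\gamma\,dY.$$
Itô's formula for $\dot R\varepsilon/\Lambda$ gives
$$\omega\int\frac{\dot R\varepsilon}{\Lambda}\,dt=-2\dot\gamma\int\frac{R\varepsilon}{\Lambda}\,dt+\ddot\gamma\int\Bigl(\frac{\varepsilon^2}{\Lambda}-\gamma\Bigr)dt+O_P(\sqrt T).$$
By (9), $\partial_\theta\hat S=-aJT+O_P(\sqrt T)$. The second derivative is uniformly $O_P(T)$, so Taylor's formula gives
$$\hat\theta-\theta=\frac{\hat S}{aJT}+O_P(T^{-1}),$$
with the right side evaluated at the true parameters. Lemma 2 completes the proof. ∎

## 5. Proof of Theorem 3

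Condition on the extant tree. For a part $A$ of it, let $\mathcal I[A]$ be the conditional information in the times of the fossils attached to $A$. These fossils follow (1) with $L$ replaced by $\ell$, where $\ell_t$ is the number of points of $A$ at time $t$.

Disjoint parts produce conditionally independent fossils. Clade membership partitions the tree, and the distribution of the marked tree does not depend on $\theta$. The total information is thus the expected sum of $\mathcal I[A]$ over the parts. Refining the partition cannot decrease this sum.

**Lemma 7.** *(i) $\mathcal I[A]$ is at most $C$ times the total branch length of $A$.*

*(ii) Suppose that $\ell$ vanishes before $t_0$ and is positive and nondecreasing on $[t_0,T]$. Define $d\Gamma=-\beta\Gamma\,dt+d\ell-\beta\ell\,dt$, with $\Gamma_{t_0}=\ell_{t_0}$. Then*
$$\mathcal I[A]\le C\,(T-t_0+W_A),\qquad\text{where}\quad W_A=\int_{t_0}^T\frac{\Gamma^2}{\ell}\,dt .$$

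*Proof.* The equation for $H/g$ gives $\mathbb EH_t\le C\int_0^te^{-\beta_*(t-s)}\ell_s\,ds$. The variance of (5) is at most $C\int(\ell+\mathbb EH)\,dt$, which proves (i).

For (ii), use Section 2 with the fixed function $\ell$ on $[t_0,T]$. Here $\mathbb EH\le C\ell$. By (3), $X/g$ has mean $-\Gamma$ and variance at most $C\ell$. Integration by parts gives
$$\ell_{t_0}v_{t_0}+\int_{t_0}^Tv\,(d\ell-\beta\ell\,dt)=\int_{t_0}^T\Gamma\,(\beta v\,dt-dv).$$
Substitute this into (16), and apply (13) and (14) to each term. The terms containing $\Gamma$ or $X$ are equivalent to variables with second moment at most $C\int_{t_0}^T(1+\Gamma^2/\ell)\,dt$. For the other terms the bound is $C(T-t_0)$. Now apply (10). ∎

The marks may be chosen after seeing the tree, so we must bound $W_A$ for many parts at once. In a tree, follow the path from its origin to a tip. Call the union of any consecutive subtrees branching off this path a *fringe*. Every fringe satisfies the assumption of Lemma 7(ii).

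**Lemma 8.** *Let $\zeta=\beta_*/48$. For the extant tree descending from one lineage at time $T-\tau$,*
$$\mathbb E\sum_{\text{fringes }A}e^{\zeta W_A}\le e^{C(1+\tau)}.$$

*Proof.* We use the many-to-one formula [21]. It says that the expectation of a sum over tips equals the expected number of tips, here at most $e^{C\tau}$, times an expectation for a tree with one distinguished path. Side subtrees leave that path as a Poisson process of rate $2\beta$ and grow independently at rate $\beta$.

Under this distribution, fix $i\le j$ and consider the fringe formed by those side subtrees numbered $i,\dots,j$ that exist. After its starting time $t_0$, the count $\ell$ jumps at rate $\beta(\ell+2)$ until the $j$th subtree appears, and at rate $\beta\ell$ afterwards. The function $\ell-\Gamma$ starts at zero and has derivative $\beta\bigl(2\ell-(\ell-\Gamma)\bigr)$. Hence $|\Gamma|\le\ell$.

Put $\Upsilon=\Gamma^2/\ell$, so that $\Upsilon_{t_0}=1$. Between jumps, $\Upsilon'=-2\beta\Upsilon-2\beta\Gamma$. A jump changes $\Upsilon$ by at most $(2\Gamma+1)/\ell$, a number in $[-3,3]$. Take $\sigma=1/24$ and use $e^x-1\le x+x^2$ for $|x|\le1$. The drift of $e^{\sigma\Upsilon}$, divided by its value, is at most
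$$-2\sigma\beta(\Upsilon+\Gamma)+\sigma\beta(2\Gamma+7)+3\sigma^2\beta(8\Upsilon+2)\le-\sigma\beta\Upsilon+C.$$
Thus $\exp\bigl(\sigma\Upsilon_t+\sigma\int_{t_0}^t\beta\Upsilon\,ds-C(t-t_0)\bigr)$ is a supermartingale, and $\mathbb Ee^{2\zeta W_A}\le e^{C(1+\tau)}$.

The $j$th side subtree exists with probability at most $e^{C\tau-j}$. Apply the Cauchy–Schwarz inequality and sum over $i\le j$. ∎

**The upper bound.** Put $\tau=\min\bigl(T,\,a^{-1}\log(n/K)\bigr)$. Since $\mathbb EL_t$ is of order $e^{at}$, the mean of $L_{T-\tau}$ is of order $K$. The expected length of the tree before $T-\tau$ is at most $CK$. By Lemma 7(i), this part contributes at most $CK$, however it is partitioned.

The rest consists of $L_{T-\tau}$ trees of age $\tau$. Choose origin-to-tip paths in them so that each tree has a path and each of its marks lies on one. At most $m=K+L_{T-\tau}$ paths are needed. Their union has length at most $m\tau$, so it contributes at most $CK\tau$ in expectation.

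The marks and the branch points of this union cut it into at most $3m$ segments. The side subtrees contain no marks, and clade membership changes along a path only at a mark. The side subtrees can therefore be grouped into at most $3m$ disjoint fringes, each lying in one part of the partition.

For every $x>0$, we have $W_A\le x+\zeta^{-1}e^{\zeta(W_A-x)}$. By Lemma 8, the expected sum of $W_A$ over the chosen fringes is at most
$$3x\,\mathbb Em+\zeta^{-1}e^{-\zeta x+C(1+\tau)}\,\mathbb EL_{T-\tau}.$$
Taking $x$ to be a large multiple of $1+\tau$ makes this at most $CK(1+\tau)$. Lemma 7(ii) now gives
$$\mathcal I_K(T)\le CK(1+\tau)\le CK\log(en/K).$$

**The lower bound.** By Theorem 1, there is $T_0\ge1$ such that $\mathcal I(s)\ge aJs/2$ for all $s\ge T_0$. Put $\tau'=\max(\tau,T_0)$. Mark $\min(K,L_{T-\tau'})$ lineages at time $T-\tau'$, chosen uniformly at random. The rates depend on time only through $T-t$, so their clades are independent copies of the process with time of origin $\tau'$. Hence
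$$\mathcal I_K(T)\ge\mathbb E\min(K,L_{T-\tau'})\cdot\mathcal I(\tau').$$
The count $L_{T-\tau'}$ is geometric with mean at least $K/C$, so the first factor is at least $K/C$. Also $\tau'\ge C^{-1}\log(en/K)$. This proves the lower bound.

**Placed fossils.** The sampled ancestor tree determines every attachment point, so its information is at least $\mathcal I_{\lfloor n\rfloor}(T)\ge n/C$. It is at most $\mathbb E(S^\circ)^2\le C\,\mathbb E\int L\,dt\le Cn$. ∎
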